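# Almost-Stable Matching in Large Random Markets with Short Lists: Handling Arbitrary Choice Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intersecting diversity requirements make institutions' choice functions non-substitutable, so a stable matching need not exist. We prove that in large random markets with short lists, an almost-stable matching exists whatever the complementarities. Fix $N$ institutions with arbitrary choice functions satisfying irrelevance of rejected contracts. Let $O(N)$ candidates independently draw preference lists of a fixed length $d$, where each possible list has probability $O(N^{-d})$. Then with high probability some individually rational matching has $o(N)$ blocking pairs and gives all but $o(N)$ institutions exactly the group they would choose from all candidates who want them. No quota is altered. The expected error improves to $O(\sqrt N\log^2N)$ when candidates fall into boundedly many exchangeable classes, list entries are drawn independently, and choice functions are independent across institutions. In such markets exact stability can fail with probability bounded away from zero, and deferred acceptance can leave $\Omega(N)$ blocking pairs. Our existence proof is nonconstructive.

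## 1 Background

The Israeli "Mechinot" gap-year programs, or pre-military academies (PMAs), admit candidates through a centralized match designed by Gonczarowski, Kovalio, Nisan, and Romm (2019). Each PMA ranks candidates and defines *populations*, based for example on gender, religiousness, or home town. Each population may carry a maximum quota and a minimum target. The PMA's choice function makes two passes down its ranking, never exceeding a quota. The first pass admits candidates who help meet an unmet target, and the second admits others.

Gonczarowski et al. prove that deferred acceptance (DA) is stable when populations are laminar and those with targets are disjoint. Real populations satisfy neither condition, and stable matchings can then fail to exist (see also Huang, 2010). Yet their algorithm ended with only 9, 9, and 5 blocking pairs, with respect to the reported preferences, in its first three years. Each year these pairs involved a single PMA.

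This raises a question that the exact theory cannot answer. Is near-stability a fortunate feature of these particular reports, or should it be attainable in a typical market in which *every* institution has complementarities? Essentially any failure of substitutability can be embedded in a market with no stable matching (Hatfield and Kojima, 2008). Disjoint copies of such a market force a linear number of blocking pairs. A general positive answer must therefore assume something about the candidates.

We show that short, independent, well-spread preference lists are enough when the number of candidates is at most proportional to the number of institutions. The institutions may use the Mechinot language with any populations, quotas, and targets. They may equally have any strict preferences over groups of candidates.

## 2 Choosing a Model of a Large Market

Earlier work obtains stability despite complementarities in three main ways.

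One line of work makes complementarities rare. It uses the random markets of Immorlica and Mahdian (2005) and Kojima and Pathak (2009), which are also the basis of our model. Under suitable regularity conditions, stable matchings exist with high probability if there are $o(\sqrt N)$ couples (Kojima, Pathak, and Roth, 2013), or even $N^{1-\varepsilon}$ couples (Ashlagi, Braverman, and Hassidim, 2014). These are the closest results to ours. Their proofs control the interaction of the rejection chains that couples start. The latter paper also shows that with linearly many couples, existence can fail with constant probability. In our markets every institution may have complementarities, and nothing is assumed about rejection chains.

A second line passes to a continuum. Che, Kim, and Kojima (2019) consider finitely many large firms with continuous choice functions. Azevedo and Hatfield (2018) consider a continuum of agents of finitely many types. In their setting, partners of the same type are interchangeable, so a continuum solution can be rounded by deciding who meets whom. Our institutions are small, and each candidate strictly ranks a few named institutions. The graph of possible matches is thus given, and the difficulty is to fit a solution into it. Arnosti (2022) gives a continuum model of small institutions with ordinary priorities and capacities.

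A third line changes the constraints (Nguyen and Vohra, 2018; Nguyen, Nguyen, and Teytelboym, 2021; Csáji, 2025). These results hold for worst-case lists. However, they need institutions described by priorities or linear objectives with linear constraints, and they may alter the quotas of every institution. We leave all choice functions unchanged.

To our knowledge, no earlier result gives approximate stability for arbitrary choice functions in short-list random markets.

## 3 Almost Stability Under General Preferences

There are $N$ PMAs and $n$ candidates. Each candidate strictly ranks $d$ distinct PMAs and finds the others unacceptable. Each PMA $m$ has a choice function with $\mathrm{Ch}_m(S)\subseteq S$. Throughout, we assume only *irrelevance of rejected contracts* (IRC; Aygün and Sönmez, 2013):
$$\mathrm{Ch}_m(S)\subseteq S'\subseteq S\quad\Longrightarrow\quad \mathrm{Ch}_m(S')=\mathrm{Ch}_m(S).$$
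Every choice function that maximizes a strict preference over groups satisfies IRC. So does the Mechinot choice function, since deleting a rejected candidate changes no admission decision.

A *matching* $\mu$ assigns each candidate to at most one PMA on her list. It is *individually rational* if $\mathrm{Ch}_m(\mu(m))=\mu(m)$ for every $m$. A pair $(c,m)$ *blocks* if $c$ prefers $m$ to her assignment and $c\in\mathrm{Ch}_m(\mu(m)\cup\{c\})$. An individually rational matching with no blocking pair is *stable*.

With complementarities, a PMA may want a group without wanting any one of its members. We therefore also track a stronger condition, in the spirit of Adachi (2000) and Echenique and Oviedo (2004). Let $D_m(\mu)$ be the set of candidates who list $m$ and weakly prefer it to their assignment. We call $m$ *content* if
$$\mu(m)=\mathrm{Ch}_m(D_m(\mu)),$$
and *discontent* otherwise. By IRC, a content PMA blocks with no candidate and with no group. The *instability* of a market is the minimum, over individually rational matchings, of the number of blocking pairs plus the number of discontent PMAs.

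**Theorem 1.** *For every $d\ge1$, $\kappa>1$, and $\varepsilon>0$, the following holds for all sufficiently large $N$. Fix any $N$ choice functions satisfying IRC. Let $n\le\kappa N$ candidates draw their lists independently, each from her own distribution, with no list having probability above $\kappa/N^d$. Then the expected instability is at most $\varepsilon N$.*

By Markov's inequality, the instability is $o(N)$ with high probability. An adversary may choose the choice functions and the list distributions together, as long as it does not see the draws. Choices may depend on candidates' identities in any way. The entries of a list may be correlated, for instance by geography.

Under a symmetry assumption we obtain a rate. A *market with $T$ classes* has its candidates partitioned into $T$ classes and satisfies two conditions:

- Each candidate of class $t$ independently draws PMAs from a distribution $p_t$ until she has $d$ distinct ones, and ranks them in the order drawn.
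- The choice functions are random, independent of each other and of the lists. The law of each is invariant under permutations of the candidates that preserve classes.

For example, each PMA may use its own quotas and targets on unions of classes, and rank candidates by a class-dependent score plus i.i.d. noise.

**Theorem 2.** *Fix $d$, $\kappa$, and $T$. In any market with $T$ classes in which $n\le\kappa N$, all $p_t(m)\le\kappa/N$, and the choice functions satisfy IRC, the expected instability is $O(\sqrt N\log^2N)$. The implied constant depends only on $d$, $\kappa$, and $T$.*

All proofs are in Appendix A. The main idea is that one side of the market is always well behaved. A candidate goes down her list, and whether she is available to a PMA depends only on the answers of the PMAs she ranks higher.

This sequential structure yields a counting bound. Once the aggregate numbers of applications and acceptances in each class are fixed, the expected number of matchings in which all PMAs are content is at most one, whatever the choice functions. A *pair* of matchings has the same sequential structure, so the bound also controls the second moment. Brouwer's theorem supplies aggregate numbers at which the bound is nearly attained. After a small modification of the market, an exact solution therefore exists with probability $e^{-O(\log^2N)}$. Concentration of measure turns this small probability of an exact solution into a high probability of an approximate one.

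Theorem 1 assumes no classes, so we have to manufacture them. Two interpolation arguments show that the minimum number of discontent PMAs barely changes when lists and choice functions are averaged over suitable bounded partitions.

Several ingredients are borrowed. The counting bound parallels the fact that a random Boolean network has one fixed point on average (see Drossel, 2008). The self-consistency equations resemble those of Arnosti (2022). Combining a weak second-moment bound with concentration goes back to Frieze (1990). The partitions come from the weak regularity lemma of Frieze and Kannan (1999). The interpolations follow the style of Bayati, Gamarnik, and Tetali (2013) and Salez (2016).

## 4 Theoretical Barriers

One might hope that a stable matching exists with high probability, or that DA finds the matching we promise. Neither is true.

In the Mechinot version of DA, in each round every candidate applies to her best PMA that has not rejected her, and every PMA rejects the applicants it does not choose. Two improvement stages follow. One resolves blocking pairs that displace nobody. The other resolves certain blocking pairs whose candidate is unmatched.

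**Theorem 3.** *Let $n=N$ and $d=2$, with independent uniform lists. Let each PMA independently have two slots, a uniformly random ranking, and two populations with maximum quota one and no minimum target. Each population contains each candidate independently with probability $1/2$. Then:*

*a. With probability bounded away from zero as $N\to\infty$, no stable matching exists.*

*b. DA leaves $\Omega(N)$ blocking pairs in expectation, with or without the improvement stages.*

This market has a single class, so its expected instability is $O(\sqrt N\log^2N)$. Almost all of the blocking pairs that DA leaves here are therefore avoidable. Part (a) is the analogue, for intersecting populations, of the nonexistence result of Ashlagi et al. (2014).

## 5 Scope and Further Questions

Theorems 1 and 2 are existence results. They give neither an efficient algorithm nor an incentive guarantee. They are also asymptotic, and do not predict the figures observed in a market with about forty PMAs. We do not know whether the bound of Theorem 2 can be made polylogarithmic, or whether Theorem 1 holds with a polynomial saving. What the theorems establish is that in these markets, complementarities alone cannot force a constant fraction of the institutions to be unstable.

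## A Proofs

### A.1 From Discontent PMAs to Instability

Let $Y(\mu)$ be the number of discontent PMAs under $\mu$. Let $Y$ be its minimum over all matchings, individually rational or not. Adding or removing a candidate changes $Y$ by at most $d$. Let $\deg(m)$ be the number of candidates who list $m$.

**Lemma 1.** *If $B$ is the set of discontent PMAs under some matching $\mu$, then the instability is at most $2d\sum_{m\in B}\deg(m)$.*

*Proof.* Obtain $\mu'$ by emptying the PMAs in $B$. Every other PMA holds $\mathrm{Ch}_m(D_m(\mu))$, so $\mu'$ is individually rational by IRC. Let $C_B$ be the set of candidates who list a PMA in $B$.

Suppose $c\notin C_B$ prefers $m$ to $\mu'(c)=\mu(c)$. Then $m\notin B$ and $c\in D_m(\mu)\setminus\mu(m)$. By IRC, $(c,m)$ does not block. Hence at most $d|C_B|$ pairs block.

Every PMA in $B$ is listed by someone. So a PMA listed by nobody in $C_B$ lies outside $B$, keeps the same set $D_m$, and remains content. Hence at most $d|C_B|$ PMAs are discontent. Finally, $|C_B|\le\sum_{m\in B}\deg(m)$. ∎

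We will also use a consequence of Cauchy–Schwarz. Suppose each $\xi_m$ is a sum of independent indicators with $\mathbb E\xi_m\le\lambda$. Then for any random set $B$ of PMAs,
$$\mathbb E\sum_{m\in B}\xi_m\le\sqrt{(\lambda+\lambda^2)\,N\,\mathbb E|B|}.\tag{1}$$

### A.2 Randomly Wired Networks

Fix a finite set $\mathcal A$ of *questions*, a finite set $\mathcal B$ of *answers*, and $T$ *colors*. A *network* has two kinds of nodes, each with an ordered list of colored *ports*. A *labeling* gives each port a question and an answer. It is *valid* if it obeys the rules of the nodes:

- A *scanner's* rule specifies the question at each of its ports as a function of the answers at its earlier ports.
- A *responder's* rule specifies the answers at all of its ports as a function of the questions at all of its ports.

Different nodes may have different rules. For each color $t$, scanners and responders have the same number $W_t$ of ports. The *wiring* is a uniformly random color-preserving bijection between the scanner ports and the responder ports.

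The wiring carries any valid labeling of the scanners to a labeling of the responders. Let $X$ be the minimum, over valid scanner labelings, of the number of responders whose rule is violated. A *solution* is a valid scanner labeling that violates no responder.

**Proposition 2.** *If there are at most $W$ wires, where $W\ge2$, and every node has at most $r$ ports, then*
$$\mathbb EX=O\Big(\sqrt{W(r+\log W)\log W}\Big).$$
*The implied constant depends only on $T$, $|\mathcal A|$, and $|\mathcal B|$.*

Put $\Delta=T|\mathcal A||\mathcal B|$. The *histogram* $h\in\mathbb Z_{\ge0}^\Delta$ of a labeling of one side records the number $h(t,a,b)$ of ports with color $t$, question $a$, and answer $b$. With a dot denoting summation, define
$$\Lambda_S(h)=\prod_{t,a}\frac{h(t,a,\cdot)!}{\prod_b h(t,a,b)!},\qquad \Lambda_R(h)=\prod_t\frac{h(t,\cdot,\cdot)!}{\prod_a h(t,a,\cdot)!}.$$
Let $S(h)$ and $R(h)$ count the valid labelings of the scanners and of the responders that have histogram $h$. Let $Z_h$ count the solutions with histogram $h$, and let $Z=\sum_hZ_h$.

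**Lemma 3.** *We have*
$$\mathbb EZ_h=\frac{S(h)}{\Lambda_S(h)}\cdot\frac{R(h)}{\Lambda_R(h)},$$
*and both factors are at most one. Moreover, $\mathbb EZ^2\le(W+1)^{\Delta^2}$.*

*Proof.* Given labelings of the two sides with histogram $h$, the wiring carries one to the other with probability
$$\frac{\prod_{t,a,b}h(t,a,b)!}{\prod_tW_t!}=\frac1{\Lambda_S(h)\Lambda_R(h)}.$$
This gives the formula. A valid responder labeling is determined by its questions, so $R(h)\le\Lambda_R(h)$.

For the scanners, list the ports node by node, in each node's own order. For each $(t,a)$, record the sequence of answers at the ports with color $t$ and question $a$. There are at most $\Lambda_S(h)$ possible records. The record determines the labeling: at each port the question follows from earlier answers, and the answer is the next unread entry of the relevant sequence. Hence $S(h)\le\Lambda_S(h)$.

Now run every rule twice in parallel. This gives a network with alphabets $\mathcal A^2$ and $\mathcal B^2$, in which scanners remain scanners and responders remain responders. It has exactly $Z^2$ solutions. It has at most $(W+1)^{\Delta^2}$ histograms, and each contributes at most one solution in expectation. ∎

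The next lemma finds a reasonably likely outcome very close to the mean. Its proof iterates the Shapley–Folkman argument (Starr, 1969).

**Lemma 4.** *Let $H_1,\dots,H_k$ be independent random vectors in $\mathbb Z_{\ge0}^\Delta$ with sum $H$. Suppose that always $\|H_i\|_1\le r$ and $\|H\|_1\le W$. Put $V=(W+1)^\Delta$. Then some $h$ satisfies*
$$\|h-\mathbb EH\|_1\le2\Delta r\qquad\text{and}\qquad \Pr[H=h]\ge V^{-1-\Delta\lceil\log_2k\rceil}.$$

*Proof.* For $G\subseteq[k]$ write $H_G=\sum_{i\in G}H_i$, which takes at most $V$ values. We maintain a partition of $[k]$ into blocks. Each block $G$ carries a distribution $\nu_G$ on the support of $H_G$, and the means of the $\nu_G$ sum to $\mathbb EH$. The *cost* is
$$\sum_G\sum_y\nu_G(y)\log\frac1{\Pr[H_G=y]}.$$
A block is *undecided* if $\nu_G$ is not a point mass. We begin with one block carrying the law of $H$. Its cost is the entropy of $H$, which is at most $\log V$.

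In each round, split every undecided block with at least two elements into halves $G_1,G_2$. For each $y$ in the support of $\nu_G$, choose $y_1+y_2=y$ with
$$\Pr[H_{G_1}=y_1]\Pr[H_{G_2}=y_2]\ge\Pr[H_G=y]/V.$$
Let $\nu_{G_i}$ be the law of $y_i$ when $y\sim\nu_G$. This preserves the sum of the means and adds at most $\log V$ to the cost.

Next, minimize the cost over the distributions of the $s$ undecided blocks, preserving the sum of their means. This is a linear program with $s+\Delta$ equality constraints. An optimal vertex has at most $s+\Delta$ positive variables, so at most $\Delta$ blocks remain undecided.

After $\lceil\log_2k\rceil$ rounds, all undecided blocks are singletons and the cost is at most $(1+\Delta\lceil\log_2k\rceil)\log V$. Replace each remaining distribution by the cheapest point in its support. This does not raise the cost, and it moves the sum by at most $2\Delta r$. By independence, all blocks take their designated values with probability $e^{-\text{cost}}$. ∎

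*Proof of Proposition 2.* Discard nodes and colors that have no ports.

**Self-consistent distributions.** Given distributions $q_t$ on $\mathcal A$ and $\pi_t(\cdot\mid a)$ on $\mathcal B$, consider two experiments.

- Each scanner runs through its ports. At a port with color $t$ and question $a$, it receives a fresh answer drawn from $\pi_t(\cdot\mid a)$. Let $H$ be the resulting histogram.
- Each responder port of color $t$ receives an independent question drawn from $q_t$, and the responders answer by their rules. Let $H'$ be the resulting histogram.

Let $q'_t(a)$ be the probability of question $a$ in the first experiment, averaged over the scanner ports of color $t$. Let $\pi'_t(b\mid a)$ be the probability of answer $b$ at a port in the second experiment when that port's question is set to $a$, averaged over the responder ports of color $t$. The map $(q,\pi)\mapsto(q',\pi')$ is continuous on a product of simplices, so it has a fixed point. At that fixed point,
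$$\mathbb EH(t,a,b)=W_t\,q_t(a)\,\pi_t(b\mid a)=\mathbb EH'(t,a,b).$$

Both $H$ and $H'$ are sums of independent contributions of nodes. Lemma 4 gives histograms $h,h'$ with $\|h-h'\|_1\le4\Delta r$, each attained in its experiment with probability $e^{-O(\log^2W)}$.

Every valid scanner labeling with histogram $h$ has the same probability $w=\prod\pi_t(b\mid a)^{h(t,a,b)}$. Also $\Lambda_S(h)w\le1$, since it is a product of multinomial probabilities. The same reasoning applies to the responders with $q$ in place of $\pi$. Therefore
$$\frac{S(h)}{\Lambda_S(h)}\ge\Pr[H=h],\qquad\frac{R(h')}{\Lambda_R(h')}\ge\Pr[H'=h'].\tag{2}$$

**Equalizing the histograms.** Let $h^+$ be the coordinatewise maximum of $h$ and $h'$. For each $(t,a,b)$, add $(h^+-h)(t,a,b)$ one-port scanners of color $t$ that ask $a$. Also add $(h^+-h')(t,a,b)$ one-port responders of color $t$ that always answer $b$. The two sides gain equally many ports of each color. Each side gains $u\le\min\{2\Delta r,W\}$ ports in total.

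Use a superscript $+$ for the enlarged network. Then $S^+(h^+)\ge S(h)$ and $R^+(h^+)\ge R(h')$. Adding one item multiplies a multinomial coefficient by at most the new total. Hence $\Lambda_S(h^+)\le(2W)^u\Lambda_S(h)$ and $\Lambda_R(h^+)\le(2W)^u\Lambda_R(h')$. By (2) and Lemma 3,
$$\mathbb EZ^+\ge e^{-O((r+\log W)\log W)},$$
and so
$$\Pr[X^+=0]\ge\frac{(\mathbb EZ^+)^2}{\mathbb E[(Z^+)^2]}\ge e^{-O((r+\log W)\log W)}.$$

**Concentration.** Exchanging the endpoints of two wires changes $X^+$ by at most two. Exposing the at most $2W$ wires one at a time therefore gives a martingale with differences at most two. Azuma's inequality yields
$$\Pr[X^+=0]\le\exp\big(-(\mathbb EX^+)^2/(16W)\big).$$
Thus $\mathbb EX^+$ satisfies the claimed bound.

Finally, delete the added nodes and rewire the freed ports uniformly within colors. By symmetry, the result is a uniform wiring of the original network. At most $u$ responder ports are rewired, so $X\le X^++u$. Since $u\le\sqrt{2\Delta rW}$, the proposition follows. ∎

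### A.3 Proof of Theorem 2

Give each candidate $d$ ports, colored by her class, and send them to her first $d$ draws. Call her *exceptional* if these draws are not distinct. Otherwise they form her list. The expected number of exceptional candidates is at most $nd^2\kappa/N=O(1)$.

Take $\mathcal A=\mathcal B=\{0,1\}$. A candidate is a scanner who asks $1$ at a port exactly when no earlier port was answered $1$.

Each PMA $m$ orders the ports it receives uniformly at random. If they belong to distinct candidates, it answers $1$ exactly to the members of $\mathrm{Ch}_m(S)$, where $S$ is the set of candidates who ask it $1$. By invariance, the law of this rule, given all draws and orders, depends only on $m$ and its sequence of colors. If its ports do not belong to distinct candidates, give $m$ an independent rule with that same law. (Use a fixed rule if distinct candidates cannot produce that color sequence.)

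The rules are conditionally independent across PMAs, and candidates of one class use the same distribution. So, given all color sequences and rules, the wiring is uniform.

Except with probability $N^{-\omega(1)}$, every PMA receives at most $\log N$ ports and is listed by at most $\log N$ candidates. Indeed, each count is a sum of independent indicators with bounded mean. The exceptional event contributes $o(1)$ to the expectations below. Proposition 2 now gives $\mathbb EX=O(\sqrt N\log N)$.

Take a scanner labeling that attains $X$. Match each nonexceptional candidate along her first port answered $1$, if there is one, and leave the others unmatched. A nonexceptional candidate asks $1$ of $m$ exactly when she belongs to $D_m(\mu)$. So $m$ is content unless its rule is violated or it is drawn or listed by an exceptional candidate. Hence $\mathbb EY=O(\sqrt N\log N)$. Lemma 1 and the degree bound finish the proof. ∎

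### A.4 Rules That Depend on Identities

We use the following form of weak regularity. Given $g:I\times U^k\to[0,1]$ and a partition of $U$, let $\bar g(i,\cdot)$ be the average of $g(i,\cdot)$ over each product of parts. Expectations in the next lemma are uniform.

**Lemma 5.** *Let $I$ and $U$ be finite sets and let $\delta>0$. Consider $J$ functions $g:I\times U^k\to[0,1]$, whose arities $k$ may differ but are at most $r$. There is a partition of $U$ into at most $2^{rJ/\delta^2}$ parts such that, for each of these $g$ and all $v_1,\dots,v_k:U\to[0,1]$,*
$$\mathbb E_{i\in I}\Big|\mathbb E_{\omega\in U^k}(g-\bar g)(i,\omega)\prod_{j}v_j(\omega_j)\Big|\le\delta.$$

*Proof.* The left side is convex in each $v_j$, so it suffices to consider indicators. Start with the trivial partition. If some $g$ and some indicators violate the inequality, refine the partition by the $k$ indicated sets. By Cauchy–Schwarz, $\bar g$ moves by more than $\delta$ in $L^2$. By Pythagoras, $\sum_g\|\bar g\|_2^2$ grows by more than $\delta^2$. This sum stays in $[0,J]$, so there are at most $J/\delta^2$ refinements. ∎

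**Proposition 6.** *Fix $\mathcal A$, $\mathcal B$, and $\lambda\ge1$. Consider scanners with at most $\lambda$ ports each, whose set $\Omega$ of ports has size $W\le\lambda N$. Send each port independently to a uniformly random one of $N$ responders. Responder $m$ arranges the ports it receives in a uniformly random order $\omega$. It then uses a rule $\tau_m(\omega)$, where $\tau_m$ is an arbitrary fixed function of $\omega$. Then $\mathbb EX=o(N)$, uniformly over the scanners and the functions $\tau_m$.*

*Proof.* Fix $\varepsilon\in(0,1)$, and put $r=\lceil\lambda/\varepsilon\rceil$ and $\beta=\max\{1,\lambda\log|\mathcal B|/\varepsilon\}$. Order the responders uniformly at random. *Ignore* the last $\lceil\varepsilon N\rceil$ of them, and also those with more than $r$ ports. At most $2\varepsilon N+1$ responders are ignored.

For a valid scanner labeling $\sigma$, let $X'(\sigma)$ count the violated responders that are not ignored. Put $X'=\min_\sigma X'(\sigma)$ and $\mathcal Z=\sum_\sigma e^{-\beta X'(\sigma)}$. There are at most $|\mathcal B|^W$ valid labelings, so
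$$-\beta X'\le\log\mathcal Z\le\beta\varepsilon N-\beta X'.\tag{3}$$

**Averaged rules.** Extend each $\tau_m$ arbitrarily to tuples with repeated ports. For $1\le k\le r$ and each responder rule $\rho$ on $k$ ports, put $g_{k,\rho}(m,\omega)=\mathbf 1[\tau_m(\omega)=\rho]$. Apply Lemma 5 to these functions, with $\delta$ to be chosen below, and use the parts of $\Omega$ as colors.

An *averaged* responder $m$ that receives $\omega$ independently picks the rule $\rho$ with probability $\bar g_{k,\rho}(m,\omega)$. This probability depends only on $m$ and the colors of $\omega$.

Suppose all responders with at most $r$ ports are averaged. Split each larger responder into one-port responders with a fixed rule. Given all color sequences and rules, the wiring is uniform, and the number of colors is bounded independently of $N$. Proposition 2 gives
$$\mathbb EX'_{\mathrm{avg}}=O(\sqrt N\log N).$$

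**Switching one responder.** We switch from original rules to averaged rules one position at a time, omitting the last $\lceil\varepsilon N\rceil$ positions. We claim that each switch changes $\mathbb E\log\mathcal Z$ by at most $4\varepsilon$ when $N$ is large.

Consider the switch at position $i$. Condition on the responders, ports, and rules at all positions other than $i$ and the last $\lceil\varepsilon N\rceil$. This leaves a set $E$ of $v=\lceil\varepsilon N\rceil+1$ responders and a set $\Omega_0$ of ports. The responder at position $i$ is uniform in $E$. It receives any given tuple of $k$ distinct ports of $\Omega_0$ with probability
$$\theta_k=\frac{v^{-k}(1-1/v)^{|\Omega_0|-k}}{k!}\le(\varepsilon N)^{-k}.$$

Let $\langle\cdot\rangle$ denote the average over $\sigma$ with weights proportional to $e^{-\beta X'(\sigma)}$, computed without position $i$. These weights are determined by the conditioning. Imposing rule $\rho$ on ports $\omega$ changes $\log\mathcal Z$ by
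$$\log\big(1-(1-e^{-\beta})x_\rho(\omega)\big),\qquad x_\rho(\omega)=\big\langle\mathbf 1[\sigma\text{ violates }\rho\text{ on }\omega]\big\rangle.$$
Choose a polynomial $\Phi$ that is within $\varepsilon$ of $\log(1-(1-e^{-\beta})x)$ on $[0,1]$. Up to an error of $2\varepsilon$, the expected effect of the switch has the same absolute value as
$$\sum_{k=1}^r\frac{\theta_k}{v}\sum_\rho\sum_{m\in E}\ \sum_{\omega\in\Omega_0^k\text{ distinct}}(g_{k,\rho}-\bar g_{k,\rho})(m,\omega)\,\Phi(x_\rho(\omega)).\tag{4}$$
There are at most $k^2W^{k-1}$ tuples with repetitions, so including them changes (4) by $O(1/N)$.

The power $x_\rho(\omega)^s$ is the probability that $s$ independent labelings, drawn according to $\langle\cdot\rangle$, all violate $\rho$ on $\omega$. Fix these labelings, and partition $\Omega_0$ according to the $s$ labels that each port receives. The set of $\omega\in\Omega_0^k$ on which all of them violate $\rho$ is a disjoint union of at most $(|\mathcal A||\mathcal B|)^{sk}$ product sets.

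By Lemma 5, for each such product set and each $\rho$, the weighted sum over $m$ and $\omega$ has absolute value at most
$$\frac{\theta_k}{v}\,\delta NW^k\le\frac\delta\varepsilon\Big(\frac\lambda\varepsilon\Big)^k.$$
Hence (4) is at most $C\delta+O(1/N)$ in absolute value, where $C$ depends only on $\varepsilon$, $\lambda$, and the alphabets. Choosing $\delta=\varepsilon/C$ proves the claim.

Summing over the switches and using (3) gives $\mathbb EX'\le\mathbb EX'_{\mathrm{avg}}+5\varepsilon N$. Adding the ignored responders gives $\mathbb EX\le8\varepsilon N$ for large $N$. ∎

### A.5 Proof of Theorem 1

Each $\deg(m)$ is a sum of independent indicators with mean at most $d\kappa^2$. By Lemma 1 and (1), it suffices to prove that $\mathbb EY=o(N)$ uniformly. Fix $\varepsilon\in(0,1)$. In the intermediate markets below a list may contain a repeated entry, and in that case we treat its candidate as absent.

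**Step 1: Making the entries of each list independent.** Put $\beta=\max\{1,\kappa\log(d+1)/\varepsilon\}$ and $\mathcal Z=\sum_\mu e^{-\beta Y(\mu)}$. There are at most $(d+1)^n$ matchings, so
$$-\beta Y\le\log\mathcal Z\le\beta\varepsilon N-\beta Y.\tag{5}$$

Let $f_c\le\kappa$ be the density of candidate $c$'s list with respect to the uniform distribution on $[N]^d$. Apply Lemma 5 to $f_c/\kappa$, with $|I|=1$ and with $\delta$ to be chosen below. This gives a partition of the PMAs, depending on $c$, into at most $K=K(d,\delta)$ parts. It also gives an averaged density $\bar f_c\le\kappa$. We replace $f_c$ by $\bar f_c$ one candidate at a time.

Condition on the other lists. Let $\langle\cdot\rangle$ average over the matchings of the market without $c$, with weights proportional to $e^{-\beta Y(\mu)}$. Adding $c$ with a list of distinct entries $(m_1,\dots,m_d)$ multiplies $\mathcal Z$ by
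$$F(m_1,\dots,m_d)=\Big\langle\sum_{j=1}^{d+1}\prod_{i=1}^du_{ij}(\mu,m_i)\Big\rangle.$$
Here $j$ is the position to which $c$ is assigned, with $d+1$ meaning unmatched. The factor $u_{ij}(\mu,m)\in\{e^{-\beta},1,e^\beta\}$ records the change in the contentment of $m$ when $c$ lists it in position $i$. This change depends on no other entry of her list. Indeed, $c$ joins $D_m$ exactly when $j\ge i$, and she joins $\mu(m)$ exactly when $j=i$.

The formula defines $F$ on all of $[N]^d$, with values in $[e^{-\beta d},(d+1)e^{\beta d}]$. Approximate the logarithm on this interval to within $\varepsilon$ by a polynomial. Each power $F^s$ is an average of sums of $(d+1)^s$ products $\prod_iv_i(m_i)$, with $0\le v_i\le e^{\beta s}$. Lists with repeated entries have probability $O(1/N)$.

By Lemma 5, the replacement therefore changes $\mathbb E\log\mathcal Z$ by at most $2\varepsilon+C\delta+O(1/N)$, where $C$ depends only on $d,\kappa,\varepsilon$. Choose $\delta=\varepsilon/(2C)$, so that this is at most $3\varepsilon$ for large $N$. By (5), replacing all the densities changes $\mathbb EY$ by at most $(1+3\kappa)\varepsilon N$.

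Under $\bar f_c$, candidate $c$ first draws a product of parts $P_{c,1}\times\dots\times P_{c,d}$. She then draws her entries independently and uniformly from these parts. Put $\gamma=\varepsilon/(\kappa dK)$. The probability that one of her chosen parts has size below $\gamma N$ is at most $\kappa dK\gamma=\varepsilon$. Delete every candidate for whom this happens, at an expected cost of at most $d\kappa\varepsilon N$. Condition on the parts chosen by the remaining candidates.

**Step 2: Representing the market as a network.** Choose $L$ with $2\kappa d^2L(1-\gamma)^L\le\varepsilon$. Give each remaining candidate $d$ consecutive blocks of $L$ ports, and send every port to an independent uniformly random PMA.

A port in block $j$ of candidate $c$ is *real* if it lands in $P_{c,j}$. Let her $j$th entry be the PMA of the first real port in that block. If the block has no real port, draw the entry afresh from $P_{c,j}$. The lists then have the required distribution.

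The questions are *apply* and *pass*. The answers are *void*, *accept*, and *reject*. The rules are as follows.

- A candidate applies at a port exactly when none of her earlier ports was answered *accept* and all earlier ports of the same block were answered *void*.
- PMA $m$ answers *void* at the ports that are not real. Let $S$ be the set of candidates who apply to it at a real port. At a real port, it answers *accept* if the question is *apply* and the candidate belongs to $\mathrm{Ch}_m(S)$. Otherwise it answers *reject*.

The candidates are scanners, and each PMA's rule is a fixed function of the ports it receives. Proposition 6 applies with $\lambda=\kappa dL$. It gives a valid scanner labeling whose set $B$ of violated PMAs satisfies $\mathbb E|B|=o(N)$, uniformly in the conditioning.

**Step 3: Reading off a matching.** Call a candidate *regular* if each of her blocks has a real port, her ports go to distinct PMAs, and none of these PMAs is in $B$. By (1), the expected number of ports received by $B$ is $o(N)$. So the expected number of irregular candidates is at most $\kappa Nd(1-\gamma)^L+o(N)$.

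A regular candidate is accepted at most once. Match her to the PMA that accepts her, if there is one, and leave all other candidates unmatched. A regular candidate then applies at a real port of $m$ exactly when she belongs to $D_m(\mu)$.

Consider a PMA $m$ that is not listed by any irregular candidate and receives no port from one. If it receives no ports at all, then $D_m(\mu)$ is empty and $m$ is content. Otherwise $m\notin B$, its set $S$ equals $D_m(\mu)$, and it accepts exactly $\mathrm{Ch}_m(S)$. So $m$ is again content.

Each irregular candidate lists or sends ports to at most $2dL$ PMAs. By the choice of $L$, the expected number of discontent PMAs is at most $\varepsilon N+o(N)$.

Combining the three steps, the original market satisfies
$$\mathbb EY\le(2+3\kappa+d\kappa)\,\varepsilon N+o(N).$$
Since $\varepsilon$ was arbitrary, the theorem follows. ∎

### A.6 Proof of Theorem 3

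With no minimum targets, a PMA goes down its ranking and admits each candidate who violates no quota.

**Part (a).** Consider the following configuration of candidates $x,y,z$ and PMAs $m,m'$.

- Candidate $x$ lists $m\succ m'$, and $z$ lists $m'\succ m$. Candidate $y$ lists $m$ first and does not list $m'$. Nobody else lists $m$ or $m'$.
- PMA $m$ ranks $z\succ y\succ x$. Restricted to these candidates, its populations are $\{x,y\}$ and $\{y,z\}$.
- PMA $m'$ ranks $x\succ z$, and both belong to its first population.

Suppose a matching is stable. If $z$ is at $m$, then $y$ is not. So $x$ must be at $m$, or she would block with it. Then $m'$ is empty, and $(z,m')$ blocks.

If $z$ is not at $m$, then $y$ must be there, so $x$ is not. Hence $x$ must be at $m'$. This leaves $z$ unmatched, and $(z,m)$ blocks. The configuration therefore rules out a stable matching.

There are $\Theta(N^5)$ choices of $(x,y,z,m,m')$, and each forms the configuration with probability $\Theta(N^{-5})$. So the number $J$ of occurrences satisfies $\mathbb EJ=\Theta(1)$.

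The degree of a PMA determines its role in an occurrence, and either PMA then determines the whole occurrence. Each of the three candidates ranks one of the two PMAs first. Distinct occurrences are therefore disjoint. Two disjoint choices both have the required lists with probability $O(N^{-10})$, so $\mathbb EJ^2=O(1)$. It follows that $\Pr[J>0]\ge(\mathbb EJ)^2/\mathbb EJ^2=\Omega(1)$.

**Part (b).** Consider the following connected component of the market, with six candidates and seven PMAs.

- PMA $m$ ranks four candidates $z\succ y\succ x\succ w$. Restricted to them, its populations are $\{y,x,w\}$ and $\{z,y\}$.
- Candidates $x$ and $y$ list $m$ first, while $z$ and $w$ list it second.
- The first choices of $z$ and $w$ are two further PMAs. Each of these is also the first choice of one further candidate, who outranks $z$ or $w$, respectively, and shares a population with her.
- The second choices of $x$, $y$, and the two further candidates are four additional PMAs.

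In the first round of DA, $m$ keeps $y$ and rejects $x$, while $z$ and $w$ are rejected by their first choices. In the second round, $m$ chooses $\{z,w\}$ from $\{z,y,w\}$. Both $x$ and $y$ end at their second choices.

The only blocking pair in the component is $(x,m)$, which blocks because $\mathrm{Ch}_m(\{z,x,w\})=\{z,x\}$. Resolving it would displace $w$, and $x$ is matched. So neither improvement stage changes anything in this component.

There are $\Theta(N^{13})$ choices of the participants. Each forms this component with probability $\Theta(N^{-12})$, since twelve list entries are prescribed and the remaining conditions hold with probability bounded away from zero. Each component is counted a bounded number of times. The expected number of such components, and hence of blocking pairs, is $\Omega(N)$. ∎
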